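# What Convex Regressions Estimate with Arbitrarily Many Controls: Weight Reversal Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical studies routinely add a treatment dummy to a logit, probit, Poisson, or quantile regression, often alongside many fixed effects or penalized controls. I ask what its coefficient measures when the model is wrong and effects vary across units. Suppose that treatment is ignorable, units are independent, and the propensity score lies in the span of the unpenalized controls. I show that the coefficient is then a nonnegatively weighted sum of conditional treatment effects, plus noise. My bounds on the noise are uniform over all sets of controls, of any dimension, and all convex penalties, so they allow for incidental parameters and separation. Each weight contains the factor $p(1-p)$ familiar from least squares. Consequently, the weight reversal found by Słoczyński (2022) carries over: these regressions lean toward the effect on the smaller group. The main tool is a stability inequality for convex regression that requires neither strong convexity nor any condition on leverage.

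## I. Introduction

A common way to study a binary treatment is to enter it additively in the index of a regression model. Given outcomes $y_i$ and treatments $d_i$, the researcher reports the value $\hat\tau$ of $t$ that solves

$$
\min_{t\in\mathbb R,\;g\in\mathbb R^n}\ \sum_{i=1}^n \ell(y_i,\;t\,d_i+g_i)+J(g). \tag{1}
$$

Here $\ell$ is a convex loss, $g$ is the contribution of the controls, and $J$ is a convex function that says how the controls enter. For ordinary controls and fixed effects, $J$ is zero on their span and infinite elsewhere. Other choices of $J$ give the lasso, ridge, splines, and kernel methods. The choice of $\ell$ gives ordinary least squares (OLS), logit, probit, Poisson, or quantile regression. I call (1) a *convex regression*.

For OLS, the meaning of this coefficient under heterogeneous effects is well understood. If the propensity score $p$ is linear in the controls, OLS averages conditional effects with weights proportional to $p(1-p)$ (Angrist, 1998; Aronow and Samii, 2016). Słoczyński (2022) shows that its weights on the effects on the treated (ATT) and the untreated (ATU) run opposite to the sizes of the two groups. These results rely on OLS being linear in the outcome. Nonlinear estimators lack this property, and with many controls they are inconsistent even when correctly specified. It is therefore unclear whether a misspecified probit with thousands of fixed effects measures anything causal.

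In this paper I show that it does. Up to a positive factor and a noise term, $\hat\tau$ equals

$$
\sum_{i=1}^n p_i(1-p_i)\,\theta_i,
$$

where $\theta_i$ is the average effect of treatment on a nondecreasing transformation of unit $i$'s outcome. The loss, the controls, and the penalty determine the transformation. They leave the factor $p_i(1-p_i)$ unchanged. The result holds in finite samples and uses no model for the outcome. The controls may be more numerous than the observations, and their coefficients need not be consistently estimable or even finite.

There are three implications. First, if treatment raises every unit's success probability by a nonvanishing amount, and overlap holds, then logit and probit find a positive coefficient with probability approaching one, unless the controls alone predict the outcome almost perfectly. Second, for quantile and robust regression the weights sum to one, so the estimand is a convex average of conditional quantile treatment effects. Third, all these methods inherit weight reversal, and the diagnostics of Słoczyński (2022) apply to them after a reweighting of the sample.

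The main difficulty is to control the noise. In a logit with many controls, changing one outcome can move a constant fraction of the residuals by a constant amount. The usual leave-one-out arguments then fail. I show that convexity alone makes such changes rare.

Section II gives an example, the main theorem, and its implications. Section III applies the approach to binary response models and to quantile regression. Section IV concludes. Longer proofs are in the appendices.

## II. A Weighted Average Interpretation of Convex Regression

### A. Leading Example

Consider many sibling pairs, a binary outcome, and two equally common types of family. In the first type, treatment raises the success probability from 0.4 to 0.6, and each sibling is treated with probability $\rho+0.1$. In the second, it lowers the success probability from 0.6 to 0.4, and each sibling is treated with probability $\rho-0.1$. Siblings are independent given the type. The share of treated units is $\rho$, and the average treatment effect is zero.

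Fit a logit or probit, with response function $G$, that includes a fixed effect for each family. Only pairs that differ in both treatment and outcome affect the estimate. Let $N_+$ count those in which the treated sibling succeeds, and $N_-$ the rest. The profile log likelihood is $2N_+\log G(t/2)+2N_-\log G(-t/2)$ plus a constant. Hence $\hat\tau=2G^{-1}\{N_+/(N_++N_-)\}$, with the following probability limits.

| $\rho$ | ATT | ATU | OLS | Logit | Probit |
|---|---|---|---|---|---|
| 0.15 | 0.133 | −0.024 | 0.119 | 0.93 | 0.58 |
| 0.50 | 0.040 | −0.040 | 0 | 0 | 0 |
| 0.85 | 0.024 | −0.133 | −0.119 | −0.93 | −0.58 |

The incidental parameter problem is visible: 0.93 exceeds the largest log odds ratio in the population, which is 0.81. Yet both nonlinear coefficients take the sign of the effect on the smaller group, just as OLS does. The reason is that a family's expected contribution to $N_+-N_-$ is $2p(1-p)$ times its treatment effect. The next section finds the same structure in problems that have no closed form.

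### B. Main Result

All statements are conditional on the controls. Potential outcomes are not needed until section II.C.

**Assumption 1.** The pairs $(y_i,d_i)$ are independent across $i$, and $p_i=\mathrm P(d_i=1)\in(0,1)$.

**Assumption 2.**

1. $J:\mathbb R^n\to[0,\infty]$ is nonrandom, closed, and convex, with $J(0)=0$.
2. For each $y$, the function $\ell(y,\cdot)$ is convex and differentiable, with infimum zero. The score $\psi(y,\eta)=-\partial\ell(y,\eta)/\partial\eta$ is nondecreasing in $y$.
3. One of two cases holds. In the *smooth case*, each $\psi(y,\cdot)$ is $L$-Lipschitz and $b=n^{-1}\sum_i\mathrm E\,\ell(y_i,0)<\infty$. In the *Poisson case*, $y_i\ge0$, $\psi(y,\eta)=y-e^\eta$, and $n^{-1}\sum_i\mathrm E\,y_i^2\le m_2$.

The zero infimum is a normalization. The smooth case includes least squares, logit, probit, fractional logit, Huber and expectile regression, and Tobit with a fixed scale. Quantile regression is treated in section III.B.

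Let $V(t)$ be the infimum of (1) over $g$, so that $\hat\tau$ minimizes $V$. Call the problem with $t=0$ the *short regression*. Its vector of generalized residuals, $r=r(y)$, is given by

$$
r_i=\lim_{m\to\infty}\psi(y_i,g_i^m), \tag{2}
$$

where $g^m$ is any minimizing sequence. Appendix A shows that this limit exists and does not depend on the sequence, even under separation.

Let $R_i(x)=r_i(x,y_{-i})$ be the residual that unit $i$ would have if its outcome were $x$ and the short regression were refitted. Let $P_i^j$ be the distribution of $y_i$ given $d_i=j$. Define

$$
v_i=p_i(1-p_i),\qquad
\theta_i=\int R_i\,dP_i^1-\int R_i\,dP_i^0,\qquad
S=\sum_i d_ir_i .
$$

Both $R_i$ and $\theta_i$ are random only through the outcomes of the other units. Finally, let $\zeta\le1$ be the smallest constant such that $|\mathrm P(d_i=1\mid y_i)-p_i|\le\zeta$ almost surely for all $i$.

**Theorem 1 (Weighted Average Interpretation of Convex Regression).** *Under Assumptions 1 and 2:*

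*(i) Each $R_i$ is nondecreasing, and $V'(0)=-S$. If $S\neq0$, any minimizer of $V$ therefore satisfies $\hat\tau=S/H$, where $H=\{V'(\hat\tau)-V'(0)\}/\hat\tau>0$.*

*(ii) We have*

$$
S=\sum_i v_i\theta_i+\sum_i p_ir_i+A,\qquad \mathrm E\,A=0. \tag{3}
$$

*(iii) In the smooth case,*

$$
\mathrm E\,A^2\le Lb\left(\tfrac12 n+18\,\zeta^2n^{5/3}\right). \tag{4}
$$

*In the Poisson case, $\mathrm E|A|\le Cn/(1+\log n)$, where $C$ depends only on $m_2$.*

*Proof.* See appendix A. ∎

If $S=0$, then zero minimizes $V$. If $V$ has no minimizer, its minimizing sequences diverge in the direction of $S$. For OLS with annihilator matrix $M$, we have $H=d'Md$, and $\theta_i$ is $M_{ii}$ times a difference in conditional means.

The first term in (3) is a sum of $n$ contributions, while $A/n\to0$. The bounds on $A$ do not involve $J$, so they hold for every choice of controls and penalty. The noise is $O_p(\sqrt n)$ in the smooth case when $\zeta=O(n^{-1/3})$, and it is $O_p(n^{5/6})$ for any $\zeta$. Some loss relative to the usual rate is unavoidable: appendix B3 gives a logit problem in which $\mathrm E\,A^2$ is at least of order $n^{3/2}$.

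### C. Causal Interpretation

Write $y_i=y_i(d_i)$ in terms of potential outcomes.

**Assumption 3 (Ignorability).** The triples $(y_i(0),y_i(1),d_i)$ are independent across $i$, and $d_i$ is independent of $(y_i(0),y_i(1))$.

**Assumption 4.** $J(g+cp)=J(g)$ for all $g\in\mathbb R^n$ and $c\in\mathbb R$, where $p=(p_1,\dots,p_n)$.

Assumption 4 says that the propensity score is linear in the unpenalized controls. The researcher need not know it. The assumption holds in a Bernoulli experiment with an unpenalized intercept. It also holds whenever treatment probabilities are constant within groups that have their own fixed effects.

Let $Q_i^j$ be the quantile function of $y_i(j)$. The conditional quantile treatment effect is $q_i(u)=Q_i^1(u)-Q_i^0(u)$, and the conditional average effect is $\tau_i=\int_0^1q_i(u)\,du$. If potential outcomes are nonrandom, both equal the individual effect.

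**Corollary 1 (Causal Interpretation).** *Under Assumptions 1 to 4,*

$$
S=\sum_i v_i\int_0^1\kappa_i(u)\,q_i(u)\,du+A, \tag{5}
$$

*where $\kappa_i(u)\ge0$ is the slope of the secant of $R_i$ between $Q_i^0(u)$ and $Q_i^1(u)$. For a binary outcome,*

$$
S=\sum_i v_i\kappa_i\tau_i+A,\qquad \kappa_i=R_i(1)-R_i(0)\ge0. \tag{6}
$$

*If $\mathrm E\,V$ has a unique minimizer, its sign is exactly that of $\sum_iv_i\,\mathrm E\,\theta_i$.*

Here and below, a secant slope between coincident points is set to one.

*Proof.* Let $F(z)=\inf_g\{\sum_i\ell(y_i,z_i+g_i)+J(g)\}$. By Lemma A1, $\nabla F(0)=-r$. Assumption 4 makes $F$ constant in the direction $p$, so $\sum_ip_ir_i=0$. Assumption 3 gives $\theta_i=\int_0^1\{R_i(Q_i^1(u))-R_i(Q_i^0(u))\}\,du$. Equations (5) and (6) now follow from Theorem 1. Finally, $\mathrm E\,V$ is finite and convex, with derivative $-\mathrm E\,S$ at zero. ∎

Dividing (5) by $H$ expresses $\hat\tau$ as a weighted sum of causal effects plus noise, and no weight is negative. The weights need not sum to one, since $\hat\tau$ is measured on the scale of the index.

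If Assumption 4 holds only for some vector $p^\circ$ that approximates $p$, the middle term of (3) is at most $\|p-p^\circ\|\,\|r\|$ in absolute value. In the smooth case, $\mathrm E\|r\|^2\le2Lbn$.

### D. Implications of Theorem 1

I now turn to the weights on the two groups. Suppose that $\theta_i=\kappa_i\tau_i$, with the $\kappa_i$ nonnegative and not all zero. Such a factorization exists for binary outcomes by (6). It also exists whenever each $q_i(\cdot)$ has a single sign, which may differ across units.

Consider the population in which unit $i$ has mass proportional to $\kappa_i$ and is treated with probability $p_i$. Mark its moments with a subscript $\kappa$. Its treated share is $\rho_\kappa=\sum\kappa_ip_i/\sum\kappa_i$. Define

$$
\tau_\kappa=\frac{\sum\kappa_iv_i\tau_i}{\sum\kappa_iv_i},\qquad
\mathrm{ATT}_\kappa=\frac{\sum\kappa_ip_i\tau_i}{\sum\kappa_ip_i},\qquad
\mathrm{ATU}_\kappa=\frac{\sum\kappa_i(1-p_i)\tau_i}{\sum\kappa_i(1-p_i)} .
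$$

**Corollary 2 (Weight Reversal).** *Under Assumptions 1 to 4, $S=(\sum_i\kappa_iv_i)\,\tau_\kappa+A$. With $D=\max_i\tau_i-\min_i\tau_i$,*

$$
|\tau_\kappa-\mathrm{ATT}_\kappa|\le D\,\mathrm E_\kappa(p\mid d=1),\qquad
|\tau_\kappa-\mathrm{ATU}_\kappa|\le D\,\mathrm E_\kappa(1-p\mid d=0).
$$

*If $\tau_i$ is an affine function of $p_i$ and $\mathrm{Var}_\kappa(p)>0$, then*

$$
\tau_\kappa=w_1\,\mathrm{ATT}_\kappa+(1-w_1)\,\mathrm{ATU}_\kappa,
$$

*where*

$$
w_1=\frac{(1-\rho_\kappa)\mathrm{Var}_\kappa(p\mid d=0)}{\rho_\kappa\mathrm{Var}_\kappa(p\mid d=1)+(1-\rho_\kappa)\mathrm{Var}_\kappa(p\mid d=0)} .
$$

*Proof.* The first claim restates Corollary 1. Since $p_i=v_i+p_i^2$, $\mathrm{ATT}_\kappa$ is a mixture of $\tau_\kappa$ and another convex average of the $\tau_i$. The latter has weight $\sum\kappa_ip_i^2/\sum\kappa_ip_i=\mathrm E_\kappa(p\mid d=1)$. This gives the first bound, and the second is symmetric.

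For the last claim, let $\bar p_j=\mathrm E_\kappa(p\mid d=j)$. Then

$$
\mathrm E_\kappa[v(p-\bar p_1)]=-\rho_\kappa\mathrm{Var}_\kappa(p\mid d=1),\qquad
\mathrm E_\kappa[v(p-\bar p_0)]=(1-\rho_\kappa)\mathrm{Var}_\kappa(p\mid d=0).
$$

Hence $\mathrm E_\kappa(vp)/\mathrm E_\kappa(v)=w_1\bar p_1+(1-w_1)\bar p_0$. Apply the affine function to both sides. ∎

The weight $w_1$ is that of Słoczyński (2022), evaluated in the reweighted population. When the two variances agree, $\mathrm{ATT}_\kappa$ receives the *untreated* share, $1-\rho_\kappa$. His rule of thumb thus extends to nonlinear models with $\rho_\kappa$ in place of the raw treated share.

For a binary outcome, $\kappa_i$ is obtained by switching $y_i$ and refitting the short regression. It is independent of $d_i$, so $\sum\kappa_id_i/\sum\kappa_i$ is a natural sample counterpart of $\rho_\kappa$.

One might worry that $\kappa_i$ responds to the treatment of other units in a way that undoes the reversal. The next result excludes this when residuals are Lipschitz in the outcomes. Let

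$$
\theta_i^{0}=\mathrm E\big[r_i(y_i(1),y_{-i}(0))-r_i(y(0))\big],\qquad
\theta_i^{1}=\mathrm E\big[r_i(y(1))-r_i(y_i(0),y_{-i}(1))\big].
$$

These are the effects on unit $i$'s residual when nobody else is treated and when everybody else is. Neither depends on $p$.

**Proposition 1.** *Let Assumptions 1 to 4 hold. Suppose that $r$ is $\Lambda$-Lipschitz in $y$, that $\mathrm E\{y_i(1)-y_i(0)\}^2\le s^2$, and that both chi-squared divergences between $P_i^1$ and $P_i^0$ are at most $\chi^2$. Put $\pi_1=\sum p_i^2/\sum p_i$ and $\pi_0=\sum(1-p_i)^2/\sum(1-p_i)$. Then*

$$
\left|\frac{\mathrm E\,S-\sum p_i\theta_i^0}{\sum p_i}\right|\le\Lambda s\,(\pi_1+\chi\sqrt{\pi_1}),\qquad
\left|\frac{\mathrm E\,S-\sum(1-p_i)\theta_i^1}{\sum(1-p_i)}\right|\le\Lambda s\,(\pi_0+\chi\sqrt{\pi_0}).
$$

*Proof.* See appendix B1. ∎

As treatment becomes rare, the normalized score approaches an average over the treated. As it becomes universal, the score approaches an average over the untreated. Both bounds are free of $n$.

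By Lemma A1, the Lipschitz condition holds with $\Lambda=L$ for every $J$ when the loss is a smooth function of $y-\eta$. It holds with $\Lambda=1$ for logit or Poisson regression on one set of fixed effects, where $r_i$ is the deviation from the group mean.

### E. Related Work

The weights $p(1-p)$ are due to Angrist (1998) and Aronow and Samii (2016). Their relation to ATT and ATU is studied by Humphreys (2009), Słoczyński (2022), and Poirier and Słoczyński (2024). The algebra in Corollary 2 belongs to that literature; what is new is that it applies to (1). Borusyak and Hull (2024), Chen (2024), and Goldsmith-Pinkham, Hull, and Kolesár (2024) develop the design-based interpretation further, for estimators that are linear in the outcome.

For nonlinear models, the closest results take the number of controls as fixed. Freedman (2008) analyzes the misspecified logit in experiments. Rosenblum and van der Laan (2009) show that misspecified regressions give valid tests of no effect in trials. Vansteelandt and Daniel (2014) show that adjusting for a correctly specified propensity score protects such tests and certain standardized effects. Rosenbaum (2002) allows residuals from an arbitrary fit, but under a sharp null hypothesis, where they do not depend on the assignment. Theorem 1 allows that dependence, under arbitrary heterogeneity and with arbitrary controls.

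Angrist, Chernozhukov, and Fernández-Val (2006) and Munroe, Newton, and Shah (2026) characterize population estimands of misspecified quantile and Poisson regression. Li and Duan (1989) show that convex regressions recover the direction of a single-index model under a linearity condition on the regressors. With many controls, Abrevaya (1997) and Sur and Candès (2019) show that the logit coefficient is inflated by a positive factor. Their results concern, respectively, two-period panels and correctly specified models with Gaussian regressors.

The proof borrows two ideas. Lemma A4 is a discrete counterpart of the second-order Stein formula of Bellec and Zhang (2021), and similar sums appear in Bousquet, Klochkov, and Zhivotovskiy (2020). The four-term relation in Lemma A3 was suggested by the counting of orthants that meet a convex set (Cover, 1965; Lawrence, 1983). I am not aware of an earlier stability bound of this kind that is uniform over designs and penalties.

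## III. Applications

### A. Logit and Probit with Many Controls

For binary response models, the weights can be bounded below by observed residuals.

**Corollary 3.** *Consider logit or probit under Assumptions 1 to 4. Suppose that $v_i\tau_i\ge a>0$ for all $i$, and let $\varepsilon>0$. With probability at least*

$$
1-\frac{53}{a^2\varepsilon^2n^{1/3}},
$$

*either $n^{-1}\sum_i|r_i|<\varepsilon$, or $V$ is strictly decreasing on $(-\infty,a\varepsilon/2]$. In the second case $\hat\tau\ge a\varepsilon/2$, with the value $+\infty$ allowed.*

*Proof.* Since $R_i(1)\ge0\ge R_i(0)$, we have $\kappa_i\ge|r_i|$. Thus (6) gives $S\ge a\sum|r_i|+A$. Here $L\le1$ and $b=\log2$, so (4) and Chebyshev's inequality give $|A|\le a\varepsilon n/2$ with the stated probability. If also $\sum|r_i|\ge\varepsilon n$, then $V'(0)\le-a\varepsilon n/2$. By Lemma A1, $V'$ is $n$-Lipschitz, so it is negative to the left of $a\varepsilon/2$. ∎

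The bound is the same for one-way fixed effects, crossed fixed effects, controls with extreme leverage, and a lasso with more regressors than observations. Its constant is a worst case and is not meant for inference. The exception for nearly perfect fits cannot be removed, because $V$ is flat when the controls separate the outcomes completely.

### B. Quantile and Robust Regression

Now let $\ell(y,\eta)=\phi(y-\eta)$, so that the coefficient has the units of the outcome. Define

$$
U(z)=\inf_g\Big\{\sum_i\phi(z_i-g_i)+J(g)\Big\},\qquad
\bar R_{i,t}(x)=\mathrm E\,\partial_i^+U\big(x,(y-td)_{-i}\big),
$$

where $\partial_i^+$ is the right partial derivative. Then $V(t)=U(y-td)$. The function $U$ is convex, so $\bar R_{i,t}$ is nondecreasing.

**Theorem 2.** *Let Assumptions 1, 2.1, 3, and 4 hold, with $|y_i(j)|\le Y$. Let $\phi$ be convex, with $0\le\phi(x)\le C_0(1+x^2)$. Suppose that either $\phi$ is differentiable or all potential outcomes have densities, and that $\mathrm E\,V$ has a unique minimizer $\tau^*$. Let $\kappa_i^*(u)\ge0$ be the slope of the secant of $\bar R_{i,\tau^*}$ between $Q_i^0(u)$ and $Q_i^1(u)-\tau^*$.*

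*(i) The estimand $\tau^*$ lies between $\inf_{i,u}q_i(u)$ and $\sup_{i,u}q_i(u)$. Whenever the denominator below is positive and finite,*

$$
\tau^*=\frac{\sum_iv_i\int_0^1\kappa_i^*(u)\,q_i(u)\,du}{\sum_iv_i\int_0^1\kappa_i^*(u)\,du}. \tag{7}
$$

*(ii) For $0<h\le1$, let $\Delta(h)=\min_\pm\mathrm E\{V(\tau^*\pm h)-V(\tau^*)\}$. With probability at least $1-Cn/\Delta(h)^2$, a minimizer of $V$ exists and every minimizer is within $h$ of $\tau^*$. The constant $C$ depends only on $C_0$ and $Y$.*

*Proof.* See appendix B2. ∎

Part (i) is exact at every sample size. In particular, if treatment shifts every conditional distribution by the same amount, $\tau^*$ equals that amount. This holds for any number of fixed effects and any convex penalty satisfying Assumption 4.

Under the identification condition $\Delta(h)\ge cnh^2$, part (ii) gives $\hat\tau-\tau^*=O_p(n^{-1/4})$. Since (7) contains the factor $v_i$, the calculations in Corollary 2 also apply to $\tau^*$, with mass $\kappa_i^*(u)$ on the pair $(i,u)$ and effect $q_i(u)$.

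## IV. Conclusion

The causal interpretation of OLS under a linear propensity score extends to the convex regressions in common use, with no restriction on the number of controls. Changing the loss or the penalty changes the scale on which each unit's effect is measured. It does not create negative weights, and it does not remove the factor $p(1-p)$ that favors the effect on the smaller group. Researchers who want ATT or the average treatment effect therefore have the same reasons for caution with logit, Poisson, and quantile regression as with OLS.

The results require independent units and a penalty chosen without using the outcomes. They do not cover clustered or staggered assignment, cross-validated penalties, or nonconvex learners. The best exponent in (4) lies between $3/2$ and $5/3$, and I have not determined it.

## Appendix A. Proof of Theorem 1

The proof uses four lemmas. A star denotes the convex conjugate, and $J$ satisfies Assumption 2.1 throughout.

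**Lemma A1.** *Let $f_1,\dots,f_n:\mathbb R\to[0,\infty)$ be convex, and let $F(z)=\inf_g\{\sum_if_i(z_i+g_i)+J(g)\}$. Choose $r\in-\partial F(0)$ and put $D_i(x)=f_i(x)+f_i^*(-r_i)+r_ix$.*

*(a) Each $D_i$ has infimum zero, $\sum_if_i^*(-r_i)\le0$, and for every $g$,*

$$
\sum_iD_i(g_i)\le\sum_if_i(g_i)+J(g)-F(0). \tag{A1}
$$

*(b) If all $f_i$ are differentiable, so is $F$, and $-f_i'(g_i^m)\to r_i$ along every minimizing sequence for $F(0)$.*

*(c) If $f_i'$ is $L$-Lipschitz, then*

$$
D_i(x)\ge\{f_i'(x)+r_i\}^2/(2L). \tag{A2}
$$

*If every $f_i'$ is $L$-Lipschitz, then so is $\nabla F$, and $\|r\|^2\le2L\sum_if_i(0)$.*

*Proof.* (a) The function $F$ is finite and convex, so $r$ exists, and

$$
-F(0)=F^*(-r)=\sum_if_i^*(-r_i)+J^*(r).
$$

Since $F(0)\ge0$ and $J^*(r)\ge-J(0)=0$, the sum of conjugates is nonpositive. In particular each conjugate is finite, and $\inf D_i=0$ by its definition. The right side of (A1) minus the left side is $J(g)+J^*(r)-r'g\ge0$.

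(b) By (A1), $D_i(g_i^m)\to0$. Take a subsequence along which $g_i^m$ converges in $[-\infty,\infty]$. A finite limit minimizes $D_i$, so $D_i'(g_i^m)\to0$ by continuity. If the limit is infinite, the convex function $D_i$ decreases to zero in that direction, and again $D_i'(g_i^m)\to0$. Since $D_i'=f_i'+r_i$, this proves convergence. It also shows that $r$ is unique, so $F$ is differentiable at zero. Shifting the losses gives differentiability everywhere.

(c) Smoothness gives $0\le D_i(x-D_i'(x)/L)\le D_i(x)-D_i'(x)^2/(2L)$, which is (A2). The same argument gives $(f_i')^2\le2Lf_i$. Along a minimizing sequence, this yields $\|r\|^2\le2LF(0)\le2L\sum_if_i(0)$.

Expanding the losses around a minimizing sequence for $F(z)$ gives $F(z+w)\le F(z)+\nabla F(z)'w+L\|w\|^2/2$. For a convex function, this inequality is equivalent to an $L$-Lipschitz gradient. ∎

**Lemma A2.** *Each $R_i$ is nondecreasing.*

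*Proof.* Take outcome vectors $y^0$ and $y^1$ that differ only in that $y_i^0<y_i^1$. Add $\epsilon\|g\|^2/2$ to the two short regressions. Let $g^0,g^1$ be their minimizers and $\psi^0,\psi^1$ their score vectors. The first-order conditions are $\psi^k\in\partial J(g^k)+\epsilon g^k$. Monotonicity of $\partial J$ gives

$$
\sum_j(\psi_j^1-\psi_j^0)(g_j^1-g_j^0)\ge0 .
$$

The terms with $j\ne i$ are nonpositive, because the score is nonincreasing in the index. Hence the $i$th term is nonnegative. If $g_i^1>g_i^0$, it follows that $\psi_i^1\ge\psi_i^0$. If $g_i^1\le g_i^0$, the same inequality follows from the monotonicity of $\psi$ in each argument.

As $\epsilon\downarrow0$, these minimizers form minimizing sequences for the original problems. Lemma A1(b) completes the proof. ∎

The next lemma is the central step. Each unit has two possible losses, and a fair coin selects one. The lemma bounds the average gain from replacing one unit's loss by a relaxed loss that lies below both.

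**Lemma A3 (Stability).** *For each $i$, let $f_i^0,f_i^1$ be differentiable convex functions with infimum zero and $(f_i^0)'\ge(f_i^1)'$. Put $B_i=\max\{f_i^0(0),f_i^1(0)\}$ and $T=\sum_iB_i$. There are convex functions $f_i^-$, with $0\le f_i^-\le\min(f_i^0,f_i^1)$, that have the following property. Let*

$$
W(\sigma)=\inf_g\Big\{\sum_if_i^{\sigma_i}(g_i)+J(g)\Big\},
$$

*and let $W_j^k$ be this value with $\sigma_j$ set to $k$. If $\sigma$ is uniform on $\{0,1\}^n$, then*

$$
\sum_j\mathrm E\,(W-W_j^-)\le2Tn^{2/3}. \tag{A3}
$$

*Proof.* **Step 1: two additional losses.** Fix a unit and drop its index. Write $f^k=f^k_\downarrow+f^k_\uparrow$, where

$$
f^k_\downarrow(x)=\int_x^\infty\max\{-(f^k)',0\},\qquad
f^k_\uparrow(x)=\int_{-\infty}^x\max\{(f^k)',0\}.
$$

This decomposition holds because $\inf f^k=0$. Both parts are nonnegative and convex. The ordering of the derivatives gives $f^0_\downarrow\le f^1_\downarrow$ and $f^1_\uparrow\le f^0_\uparrow$. Define

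$$
f^-=f^0_\downarrow+f^1_\uparrow,\qquad f^+=\max(f^0,f^1).
$$

Then

$$
0\le\min(f^0,f^1)-f^-\le\min(f^0_\uparrow,f^1_\downarrow)\le B. \tag{A4}
$$

The last step uses $f^0_\uparrow(x)\le f^0(0)$ for $x\le0$ and $f^1_\downarrow(x)\le f^1(0)$ for $x\ge0$. From now on allow $\sigma\in\{-,0,1,+\}^n$. Taking $g=0$ shows that $0\le W\le T$ for every such $\sigma$.

**Step 2: a four-term relation.** I claim that, whatever the states of the other units,

$$
|W_j^-+W_j^+-W_j^0-W_j^1|\le B_j. \tag{A5}
$$

By (A4), $W_j^-$ lies between $\min(W_j^0,W_j^1)-B_j$ and $\min(W_j^0,W_j^1)$. Also $W_j^+\ge\max(W_j^0,W_j^1)$. It remains to show that $W_j^+\le\max(W_j^0,W_j^1)+B_j$.

Let $g^k$ be an $\epsilon$-minimizer of the problem with $\sigma_j=k$, for $k=0,1$. If $f_j^+(g_j^k)=f_j^k(g_j^k)$ for some $k$, then $W_j^+\le W_j^k+\epsilon$.

Otherwise $f_j^0-f_j^1$ has opposite signs at $g_j^0$ and $g_j^1$. Some point $g$ on the segment from $g^0$ to $g^1$ then satisfies $f_j^0(g_j)=f_j^1(g_j)$. By (A4), $f_j^+(g_j)\le f_j^-(g_j)+B_j$. The objective with $\sigma_j=-$ is convex and is at most $\max(W_j^0,W_j^1)+\epsilon$ at both endpoints, hence also at $g$. Thus $W_j^+\le\max(W_j^0,W_j^1)+\epsilon+B_j$. Letting $\epsilon\downarrow0$ proves (A5).

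**Step 3: mixing in the new states.** For $0\le\lambda\le1/2$, let $\mathrm E_\lambda$ refer to independent states that equal $-$ and $+$ with probability $\lambda/2$ each, and $0$ and $1$ with probability $(1-\lambda)/2$ each. Define

$$
\Gamma_j(\lambda)=\mathrm E_\lambda\big[\tfrac12(W_j^0+W_j^1)-W_j^-\big].
$$

The left side of (A3) is $\sum_j\Gamma_j(0)$.

By (A5), moving the distribution of a single state $\sigma_i$ from parameter $0$ to parameter $\lambda$ changes the expectation of $W$ by at most $\lambda B_i/2$, whatever the other states. Move the coordinates one at a time. The coefficients in $\Gamma_j$ have absolute sum two, so

$$
\Gamma_j(0)\le\Gamma_j(\lambda)+\lambda T. \tag{A6}
$$

For $\lambda>0$, let $\gamma(0)=\gamma(1)=1/(1-\lambda)$, $\gamma(-)=-2/\lambda$, and $\gamma(+)=0$. Then $\Gamma_j(\lambda)=\mathrm E_\lambda[W\gamma(\sigma_j)]$. The variables $\gamma(\sigma_j)$ are independent, with mean zero and variance $1/(1-\lambda)+2/\lambda\le3/\lambda$. Since $|W-T/2|\le T/2$, the Cauchy–Schwarz inequality gives

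$$
\sum_j\Gamma_j(\lambda)=\mathrm E_\lambda\Big[(W-T/2)\sum_j\gamma(\sigma_j)\Big]\le\frac T2\sqrt{\frac{3n}\lambda}.
$$

Combine this with (A6) and take $\lambda=n^{-1/3}/2$. We obtain $\sum_j\Gamma_j(0)\le\tfrac12(1+\sqrt6)\,Tn^{2/3}\le2Tn^{2/3}$. ∎

Let $\mathrm E_i$ integrate over $(y_i,d_i)$ only. Let $y^{(j)}$ be $y$ with its $j$th coordinate replaced by an independent copy $y_j'$.

**Lemma A4.** *Let $\nu(y)\in\mathbb R^n$ be square integrable, and let $c_i$ be a function of $(y_i,d_i)$ with $|c_i|\le c$. Then*

$$
\mathrm E\Big(\sum_i(I-\mathrm E_i)(c_i\nu_i)\Big)^2\le c^2\Big(\mathrm E\|\nu\|^2+\frac12\sum_j\sum_{i\ne j}\mathrm E\{\nu_i(y)-\nu_i(y^{(j)})\}^2\Big).
$$

*Proof.* The operators $I-\mathrm E_i$ are commuting orthogonal projections. Put $A_i=(I-\mathrm E_i)(c_i\nu_i)$, so that $\mathrm E\,A_i^2\le c^2\,\mathrm E\,\nu_i^2$. For $i\ne j$,

$$
\mathrm E(A_iA_j)=\mathrm E\big[\{(I-\mathrm E_j)A_i\}\{(I-\mathrm E_i)A_j\}\big]\le\tfrac12\mathrm E\{(I-\mathrm E_j)A_i\}^2+\tfrac12\mathrm E\{(I-\mathrm E_i)A_j\}^2 .
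$$

Moreover, $(I-\mathrm E_j)A_i=(I-\mathrm E_i)\{c_i(I-\mathrm E_j)\nu_i\}$. Its second moment is at most

$$
c^2\,\mathrm E\{(I-\mathrm E_j)\nu_i\}^2=\tfrac12c^2\,\mathrm E\{\nu_i(y)-\nu_i(y^{(j)})\}^2 .
$$

Summing over $i$ and $j$ gives the result. ∎

**Proof of parts (i) and (ii).** Apply Lemma A1 with $f_i=\ell(y_i,\cdot)$. This justifies (2). Since $V(t)=F(td)$, it also gives $V'(0)=-S$. Convexity of $V$ and Lemma A2 complete part (i).

By independence, $\mathrm E_i[(d_i-p_i)r_i]=v_i\theta_i$. Hence (3) holds with

$$
A=\sum_i(I-\mathrm E_i)\{(d_i-p_i)r_i\},
$$

which has mean zero. The residuals are integrable by Lemma A1(c) in the smooth case and by (A9) below in the Poisson case.

**Proof of part (iii), smooth case.** Condition on the unordered pairs $\{y_i,y_i'\}$, and label their elements $y_i^0\le y_i^1$. We may write $y_i=y_i^{\sigma_i}$ and $y_i'=y_i^{1-\sigma_i}$, with $\sigma$ uniform on $\{0,1\}^n$. The losses $f_i^k=\ell(y_i^k,\cdot)$ satisfy the conditions of Lemma A3, and $\mathrm E\,T\le2nb$.

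Fix $j$. Let $r^-$ be a vector supplied by Lemma A1 for the problem with $\sigma_j=-$. Apply (A1) for that problem along a minimizing sequence of the problem with outcomes $y$. Because $f_j^-\le f_j^{\sigma_j}$, the right side of (A1) has limit superior at most $W-W_j^-$. Inequality (A2) for the coordinates $i\ne j$ then gives

$$
\sum_{i\ne j}\{r_i(y)-r_i^-\}^2\le2L\,(W-W_j^-). \tag{A7}
$$

The same argument applies to $y^{(j)}$, with the same $r^-$. The triangle inequality and Lemma A3 yield

$$
\sum_j\sum_{i\ne j}\mathrm E\{r_i(y)-r_i(y^{(j)})\}^2\le8L\sum_j\mathrm E(W-W_j^-)\le32Lb\,n^{5/3}. \tag{A8}
$$

Now put $\tilde p_i=\mathrm P(d_i=1\mid y_i)$ and write

$$
A=\sum_i(d_i-\tilde p_i)r_i+\sum_i(I-\mathrm E_i)\{(\tilde p_i-p_i)r_i\}.
$$

Given $y$, the first sum has independent terms with mean zero. It is therefore orthogonal to the second sum, and its second moment is at most $\mathrm E\|r\|^2/4\le Lbn/2$. By Lemma A4 and (A8), the second sum has second moment at most $\zeta^2(2Lbn+16Lbn^{5/3})$. This proves (4).

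**Proof of part (iii), Poisson case.** Let $K(x)=x\log x-x+1$ and $\mu_i=y_i-r_i$. Direct calculation gives $\ell(y,0)=K(y)\le1+y^2$, so $b\le1+m_2$. It also gives $f_i^*(-r_i)=K(\mu_i)-K(y_i)$, where finiteness forces $\mu_i\ge0$. Lemma A1(a) therefore implies

$$
\sum_iK(\mu_i)\le\sum_iK(y_i). \tag{A9}
$$

Set $m=e^2n^{1/6}$ and $\nu_i=\min(\mu_i,m)$. For the Poisson loss,

$$
D_i(x)=\mu_i\log(\mu_i/e^x)-\mu_i+e^x\ge(\sqrt{\mu_i}-e^{x/2})^2\ge\frac{\{\nu_i-\min(e^x,m)\}^2}{4m}.
$$

This replaces (A2). Hence (A7) and (A8) hold with $\nu$ in place of $r$ and $L=2m$.

Split $A$ into three parts according to $r_i=y_i-\nu_i-(\mu_i-m)_+$.

- The first is a sum of independent centered terms, with second moment at most $nm_2$.
- The second has second moment at most $nm^2+32mbn^{5/3}=O(n^{11/6})$, by Lemma A4.
- The third has expected absolute value at most $2nb/(\log m-1)$. This follows from (A9), since $K\ge0$ and $K(x)\ge x(\log m-1)$ for $x\ge m$.

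Because $\log m-1=1+(\log n)/6$, these three bounds complete the proof. ∎

## Appendix B. Extensions

### B1. Proof of Proposition 1

Let $Z_i=(dP_i^1/dP_i^0)(y_i(0))-1$, so that $\mathrm E\,Z_i^2\le\chi^2$. A change of measure gives

$$
\mathrm E\,S=\sum_iv_i\,\mathrm E\,\theta_i=\mathrm E\sum_ip_i(1-d_i)Z_i\,r_i(y)
$$

and

$$
\sum_iv_i\theta_i^0=\mathrm E\sum_ip_i(1-d_i)Z_i\,r_i(y(0)).
$$

By the Lipschitz condition, $\mathrm E\|r(y)-r(y(0))\|^2\le\Lambda^2s^2\sum p_i$. The Cauchy–Schwarz inequality shows that the two displayed quantities differ by at most

$$
\chi\Big(\sum p_i^2\Big)^{1/2}\Lambda s\Big(\sum p_i\Big)^{1/2}=\Lambda s\chi\sqrt{\pi_1}\sum p_i .
$$

Also $|\theta_i^0|\le\Lambda s$, so $|\sum(p_i-v_i)\theta_i^0|\le\Lambda s\,\pi_1\sum p_i$. Adding the two bounds proves the first inequality. Exchanging the roles of the two groups proves the second. ∎

### B2. Proof of Theorem 2

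(i) Fix $t$ and let $z=y-td$. The finite convex function $U$ is almost surely differentiable at $z$. If $\phi$ is differentiable, this follows from Lemma A1. Otherwise it follows because $z$ has a density and convex functions are differentiable almost everywhere.

Assumption 4 gives $p'\nabla U(z)=0$. Since $U$ is locally Lipschitz and the outcomes are bounded, we may differentiate under the expectation:

$$
-(\mathrm E\,V)'(t)=\mathrm E\sum_i(d_i-p_i)\,\partial_i^+U(z)
=\sum_iv_i\int_0^1\big\{\bar R_{i,t}(Q_i^1(u)-t)-\bar R_{i,t}(Q_i^0(u))\big\}\,du .
$$

This expression is nonnegative for $t\le\inf q_i(u)$ and nonpositive for $t\ge\sup q_i(u)$. The unique minimizer therefore lies between these values. At $t=\tau^*$ the expression is zero, and its integrand is $\kappa_i^*(u)\{q_i(u)-\tau^*\}$. Rearranging gives (7).

(ii) By part (i), $|\tau^*|\le2Y$. If $|t-\tau^*|\le1$, the coordinates of $z$ are thus bounded by $Y'=3Y+1$.

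Let $\xi\ne0$ be a subgradient of $U$ at $z$, and put $w=\sqrt n\,\xi/\|\xi\|$. Since $0\le U(x)\le C_0(n+\|x\|^2)$,

$$
\sqrt n\,\|\xi\|\le U(z+w)-U(z)\le C_0n\{1+(Y'+1)^2\}.
$$

So every subgradient satisfies $\|\xi\|^2\le C_1n$, with $C_1$ depending only on $C_0$ and $Y$.

The Efron–Stein inequality states that $\mathrm{Var}\,U(z)\le\sum_j\mathrm E\{U(z)-U(z^{(j)})\}_+^2$, where $z^{(j)}$ has its $j$th coordinate resampled. By convexity, $U(z)-U(z^{(j)})\le2Y'|\xi_j|$. Hence $\mathrm{Var}\,V(t)\le4Y'^2C_1n$.

Chebyshev's inequality now shows that both $V(\tau^*+h)$ and $V(\tau^*-h)$ exceed $V(\tau^*)$ with probability at least $1-Cn/\Delta(h)^2$. On that event, the convex function $V$ attains its minimum, and does so only inside $(\tau^*-h,\tau^*+h)$. ∎

### B3. A Lower Bound on the Noise in Theorem 1

Take the logit loss, an even $n\ge4$, $p_i=1/2$, and $y_i=d_i$. Let $J$ be zero on the closed convex cone $\{g:\sum_ig_i\ge(n/2)\max_ig_i\}$ and infinite elsewhere.

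If more than $n/2$ outcomes equal one, the cone contains a vector that equals one on those units and is slightly negative on the others. Scaling it up fits the data perfectly, so $r=0$.

If exactly $n/2$ outcomes equal one, every $g$ in the cone has a nonnegative sum over the units with $y_i=0$. By Jensen's inequality, the loss is at least $(n/2)\log2$. This value is approached by $g=my$ as $m\to\infty$. Hence $r_i=-1/2$ whenever $y_i=0$.

Now suppose that $\sum_iy_i=n/2+1$, an event with probability of order $n^{-1/2}$. Then $r=0$, while $\theta_i=1/2$ if $y_i=1$ and $\theta_i=0$ otherwise. Equation (3) gives $A=-(n/2+1)/8$. Therefore $\mathrm E\,A^2\ge cn^{3/2}$ for an absolute constant $c>0$.
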